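\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.95\textwidth}\small #1\end{minipage}}\par\medskip}

\title{Approximation Bounds for $\ell_1$-Regularized Sparse Rank-$1$ Tensor Approximation: Arbitrary Parameters and the Optimal Third-Order Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
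Two deterministic polynomial-time algorithms are given for $\ell_1$-regularized sparse rank-$1$ approximation to a tensor of order $d$ and dimension $n$. Their bounds concern the regularized objective itself and hold for all regularization parameters: the data term is discounted by a ratio, and the penalty is left unchanged. The first algorithm has ratio $\Omega(n^{-(d-2)/2})$. It also improves the bound of Mao and Yang throughout their parameter range, by a factor of order $n^{d/2}$ at the end of the range that they recommend. For third-order tensors, the exponent in $n^{-1/2}$ is optimal under the planted clique conjecture. For $d\ge4$, the second algorithm has ratio $\Omega((\ln n/n)^{(d-2)/2})$, matching the sphere covering bound for the unregularized problem.
\end{abstract}

\section{Introduction}

Sparse rank-$1$ approximation asks for an outer product of sparse vectors that fits a given tensor well. It is a basic step in sparse higher-order PCA \cite{allen}, co-clustering \cite{papa}, and sparse tensor decomposition \cite{sun}. Sparsity is usually imposed by $\ell_0$-constraints or encouraged by an $\ell_1$-penalty. Both models are NP-hard, so one looks for efficient algorithms with worst-case bounds.

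Consider a tensor of order $d\ge3$ whose modes have size $n$. Without sparsity, He, Li and Zhang \cite{hlz} obtained the ratio $n^{-(d-2)/2}$, later raised to $\Omega((\ln n/n)^{(d-2)/2})$ \cite{so,hjlz,hhjl}. For $\ell_0$-constraints, Mao and Yang \cite{my0} extended the sparse PCA algorithms of \cite{cpr}. When $d=3$, their ratio is $n^{-2/3}$ at the worst sparsity level. For the $\ell_1$-regularized model with parameters $\omega_j<1/\sqrt n$, they proved in \cite{my1} the ratio
\[
n^{-(d-2)/2}\prod\nolimits_{j=1}^d(1-\omega_j\sqrt n+\omega_j).
\]
This result has three limitations. It does not cover $\omega_j\ge1/\sqrt n$. It bounds the data term only, and not the objective being maximized. Finally, as the $\omega_j$'s approach $1/\sqrt n$, which is the choice recommended in \cite{my1}, the ratio falls to $n^{-(d-1)}$.

This paper removes all three. For arbitrary $\omega_j\ge0$, we compute unit vectors $\hx_1,\ldots,\hx_d$ such that
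\begin{equation}\label{eq:goal}
\ip{\A}{\hx_1\circ\cdots\circ\hx_d}-\sum_{j=1}^d\omega_j\|\hx_j\|_1
\ \ge\ \alpha\,\ip{\A}{\bx_1\circ\cdots\circ\bx_d}-\sum_{j=1}^d\omega_j\|\bx_j\|_1
\end{equation}
for all unit vectors $\bx_1,\ldots,\bx_d$, where
\[
\alpha=\frac1{\sqrt n+n^{1/4}}\quad(d=3),\qquad
\alpha=\Omega\Big(\Big(\frac{\ln n}{n}\Big)^{(d-2)/2}\Big)\quad(d\ge4).
\]
In the setting of \cite{my1}, we also replace the product over $j$ by a factor that is never smaller and is always at least $1/3$. Conversely, we show that $\alpha=n^{-(d-1)/4+\varepsilon}$ is impossible in polynomial time under the planted clique conjecture. This determines the optimal exponent for $d=3$. For $d\ge4$ a gap remains, and we show that it would be closed by an algorithm for the unregularized problem that reaches the planted clique barrier of \cite{bv}.

Our first algorithm examines fibers and slices, as do \cite[Alg.~A and B]{my0}. The gain comes from a feature of the regularized model. The penalty is a sum over the modes, so several dense factors can be paid for with a single loss, whereas truncating them incurs one loss per factor. The second algorithm uses a sphere covering that adapts to the unknown $\ell_1$ norms of the best factors.

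Sect.~\ref{sec:model} describes the model and the notion of approximation. Sect.~\ref{sec:alg} contains the algorithms and their bounds. Sect.~\ref{sec:ex} gives worst-case examples and the hardness result, and Sect.~\ref{sec:conc} concludes.

{\bf Notation.} Throughout, $\A\in\R^{n_1\times\cdots\times n_d}$ is nonzero, $d\ge3$ is fixed, and $n:=\max_jn_j\ge2$. Implied constants may depend on $d$. The outer product is $\circ$, the Euclidean norm is $\|\cdot\|$, and $\|\A\|_\infty$ is the largest magnitude of an entry. We write $A_1$ for the mode-$1$ unfolding of $\A$, $\lambda_{\max}(\cdot)$ for the largest singular value, and $\be_i$ for a standard basis vector. A mode-$q$ fiber is the vector obtained by fixing all indices except the $q$-th. A $(p,q)$-slice is the matrix obtained by fixing all except the $p$-th and $q$-th. For a vector $\bz$, the sorted magnitudes of its entries are $z^*_1\ge z^*_2\ge\cdots$. A vector is \emph{$s$-flat} if it has exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. As in \cite{my1}, we count arithmetic operations and treat the SVD as exact.

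\section{$\ell_1$-Regularized Sparse Tensor Rank-$1$ Approximation}\label{sec:model}

Call $\bx=(\bx_1,\ldots,\bx_d)$ \emph{feasible} if each $\bx_j\in\R^{n_j}$ is a unit vector, and put $\A\bx=\A\bx_1\cdots\bx_d:=\ip{\A}{\bx_1\circ\cdots\circ\bx_d}$. Given $\omega_j\ge0$, the model of \cite{my1}, a variant of that in \cite{allen}, is
\begin{equation}\label{eq:model}
v(\omega):=\max_{\bx\ \mathrm{feasible}}F(\bx),\qquad F(\bx):=\A\bx-\sum\nolimits_{j=1}^d\omega_j\|\bx_j\|_1 .
\end{equation}
Every unit vector has $\ell_1$ norm at least one, so it is convenient to remove a constant from the penalty. Define
\[
P(\bx):=\sum_{j=1}^d\omega_j(\|\bx_j\|_1-1),\qquad G(\bx):=\A\bx-P(\bx),\qquad \tau_j:=\omega_j(\sqrt{n_j}-1).
\]
Then $G=F+\sum_j\omega_j$, and the $j$-th term of $P$ lies in $[0,\tau_j]$. In this notation, \cite[Theorem 3.1]{my1} states that if $\omega_j<1/\sqrt{n_j}$ for all $j$, then the output $\bx^\omega$ of their SVD-based algorithm satisfies
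\begin{equation}\label{eq:my}
\A\bx^\omega\ \ge\ \prod_{j=1}^d(1-\tau_j)\cdot\frac{\lambda_{\max}(A_1)}{\sqrt{n_2\cdots n_{d-1}}}.
\end{equation}

An ordinary multiplicative bound on $F$ cannot be expected, because even the sign of $v(\omega)$ is hard to decide; see Sect.~\ref{sec:ex}. We call a feasible $\hx$ \emph{$\alpha$-approximate} if \eqref{eq:goal} holds, that is, if
\[
G(\hx)\ge\alpha\,\A\bx-P(\bx)\quad\text{for all feasible }\bx .
\]
Equivalently, $\alpha\,v(\omega/\alpha)\le F(\hx)\le v(\omega)$. For $\omega=0$ this is the usual approximation ratio. Guarantees that discount only the data term are borrowed from regularized submodular maximization \cite{svw,hfwk}. For $\ell_0$-penalized matrix PCA, bounds of a different type, depending on the penalty, were proved in \cite{abe}.

\section{Approximation Algorithms and Approximation Bounds}\label{sec:alg}

We first recall that the problem in a single vector has a closed-form solution.

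\begin{lemma}[{\cite[Lemma 3.1]{my1}}]\label{lem:soft}
Let $\ba$ be a vector and $\omega\ge0$, and let $S(\ba,\omega)$ have entries $\mathrm{sgn}(\ba(i))\max\{|\ba(i)|-\omega,0\}$. A maximizer of $\ip{\ba}{\bz}-\omega\|\bz\|_1$ over $\|\bz\|=1$ is
\[
N(\ba,\omega):=\begin{cases}S(\ba,\omega)/\|S(\ba,\omega)\|,&S(\ba,\omega)\ne0,\\ \mathrm{sgn}(\ba(i))\,\be_i,&S(\ba,\omega)=0,\end{cases}
\]
where $i$ maximizes $|\ba(i)|$ and $\mathrm{sgn}(0):=1$.
\end{lemma}

The case $\ba=0$, excluded in \cite{my1}, is immediate. The algorithms of \cite{my1} threshold a normalized vector in every mode. Ours form a list of candidates and let the regularized objective choose among them.

\algbox{{\bf Algorithm 1.} Input: $\A$ and $\omega_1,\ldots,\omega_d\ge0$.

1. For every mode $q$ and every mode-$q$ fiber $\ba$, form a candidate with $N(\ba,\omega_q)$ in mode $q$. In the other modes, use the basis vectors that select the fiber.

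2. For every pair $p<q$ and every $(p,q)$-slice $M$, form a candidate with a leading singular vector pair of $M$ in modes $p,q$. In the other modes, use the basis vectors that select the slice.

3. Return a candidate $\hx$ with the largest value of $F$.}

The second algorithm enlarges the set of basis vectors, in the spirit of the sphere coverings of \cite{so,hhjl}. Let $n\ge8$, and for $1\le s\le n$ put
\[
b_s:=\min\Big\{s,\ \Big\lceil\frac{\ln n}{\ln(4en/s)}\Big\rceil\Big\}.
\]
Since $\ln(4e)>2$ and $\ln n>2$, we have $b_s\le\ln n$. Let $H_j$ consist of the vectors in $\R^{n_j}$ that, for some $s\le n_j$, are $b_s$-flat and supported in an interval of at most $2b_sn/s$ consecutive indices. Counting intervals, supports and signs gives
\[
|H_j|\le\sum_{s=1}^n n\,2^{b_s}\binom{\lfloor2b_sn/s\rfloor}{b_s}\le\sum_{s=1}^n n\Big(\frac{4en}{s}\Big)^{b_s}\le4en^4 .
\]

\algbox{{\bf Algorithm 2.} Input: $\A$ and $\omega_1,\ldots,\omega_d\ge0$.

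1. Form all candidates of Algorithm 1.

2. For every pair $p<q$ and every choice of $\bu_j\in H_j$, $j\ne p,q$, contract $\A$ with the $\bu_j$'s to get an $n_p\times n_q$ matrix. Form a candidate from the $\bu_j$'s and a leading singular vector pair of this matrix.

3. Return a candidate $\hx$ with the largest value of $F$.}

Algorithm 1 takes $O(n\cdot n_1\cdots n_d)$ operations. For equal mode sizes, this is the cost of the algorithm behind \eqref{eq:my}. Algorithm 2 runs in polynomial time but is mainly of theoretical interest. All bounds below remain valid after any further steps that increase $F$, such as alternating maximization with Lemma~\ref{lem:soft}.

\subsection{Approximation bounds analysis}

The first lemma gives the cost of replacing factors by basis vectors. It is the $\ell_1$ form of an estimate used in \cite{my0}.

\begin{lemma}\label{lem:restrict}
Let $\bx$ be feasible and let $J$ be a set of modes. The vectors $\bx_j$, $j\in J$, can be replaced by standard basis vectors so that the resulting point $\bx'$ satisfies $|\A\bx'|\ge|\A\bx|/\prod_{j\in J}\|\bx_j\|_1$.
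\end{lemma}
\begin{proof}
With the other factors fixed, $\A\bx=\ip{\ba}{\bx_j}$ for some $\ba$, and $|\ip{\ba}{\bx_j}|\le\|\bx_j\|_1\max_i|\ip{\ba}{\be_i}|$. Apply this to each $j\in J$ in turn.
\end{proof}

The next lemma takes the place of sparsification. One scalar $\theta$ pays for the excess penalty of a candidate in all modes at once.

\begin{lemma}\label{lem:scale}
Let $\hx$ maximize $F$ over a list that contains the candidates of Algorithm 1. Then $G(\hx)\ge\|\A\|_\infty$. Moreover, let $\by$ be in the list, let $\bx$ be feasible, and let $\theta\in[0,1]$ satisfy
\begin{equation}\label{eq:theta}
\theta(\|\by_j\|_1-1)\le\|\bx_j\|_1-1,\qquad1\le j\le d.
\end{equation}
Then $G(\hx)\ge\theta\,\A\by-P(\bx)$.
\end{lemma}
\begin{proof}
Take a fiber through an entry of largest magnitude. A suitably signed basis vector in the free mode gives data term $\|\A\|_\infty$ and $P=0$. By Lemma~\ref{lem:soft}, the candidate of this fiber is at least as good. Hence $G(\hx)\ge\|\A\|_\infty>0$, and so
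\[
G(\hx)\ge\theta G(\hx)\ge\theta G(\by)=\theta\,\A\by-\theta P(\by).
\]
By \eqref{eq:theta}, $\theta P(\by)\le P(\bx)$.
\end{proof}

For Algorithm 2 we need a covering estimate that improves as the $\ell_1$ norm of the covered vector decreases.

\begin{lemma}\label{lem:cover}
Let $n\ge8$ and $\ln n\le t\le\sqrt n$. For all $\ba,\bz\in\R^{n_j}$ with $\|\bz\|=1$ and $\|\bz\|_1\le t$,
\[
|\ip{\ba}{\bz}|\le h(t)\max_{\bu\in H_j}\ip{\ba}{\bu},\qquad h(t):=3t\sqrt{\frac{\ln(4en/t^2)}{\ln n}} .
\]
\end{lemma}
\begin{proof}
Let $\mu$ denote the maximum, and fix $s\le n_j$. List the positions of the $s$ largest entries of $\ba$, in magnitude, from left to right. From this list take $\lfloor s/b_s\rfloor\ge s/(2b_s)$ disjoint groups of $b_s$ successive positions. The intervals spanned by the groups are disjoint, so one of them contains at most $2b_sn/s$ indices. The flat vector on that group with the signs of $\ba$ belongs to $H_j$. Thus $\mu\ge\sqrt{b_s}\,a_s^*$, and
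\begin{equation}\label{eq:cover}
|\ip{\ba}{\bz}|\le\sum_sa_s^*z_s^*\le\mu\sum_sz_s^*\Big(\frac1{\sqrt s}+\sqrt{\frac{\ln(4en/s)}{\ln n}}\Big).
\end{equation}
Put $\Lambda:=\ln(4en/t^2)>2$. The Cauchy--Schwarz inequality and $t\ge\ln n$ give
\[
\sum\nolimits_sz_s^*/\sqrt s\le\sqrt{1+\ln n}\le\sqrt{2\ln n}\le t\sqrt{\Lambda/\ln n}.
\]
Next, $\ln(4en/s)=\Lambda+\ln(t^2/s)$, and $\sum_{s\le t^2}\ln(t^2/s)\le\int_0^{t^2}\ln(t^2/s)\,ds=t^2$. Therefore
\[
\sum_sz_s^*\sqrt{\ln(4en/s)}\le\sqrt\Lambda\,\|\bz\|_1+\sum_{s\le t^2}z_s^*\sqrt{\ln(t^2/s)}\le t\sqrt\Lambda+t\le2t\sqrt\Lambda .
\]
Substituting both estimates into \eqref{eq:cover} proves the lemma.
\end{proof}

We can now state the main bound. For a feasible $\bx$, let $t_1\le\cdots\le t_d$ be the numbers $\|\bx_j\|_1$ in increasing order. Let $n_{(1)}\le\cdots\le n_{(d)}$ be the sorted mode sizes. Empty products equal one.

\begin{theorem}\label{th:main}
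Let $d\ge3$, let $\omega_1,\ldots,\omega_d\ge0$ be arbitrary, and let $\hx$ be generated by Algorithm 1. For every feasible $\bx$,
\[
F(\hx)\ge\alpha(\bx)\,|\A\bx|-\sum\nolimits_{j=1}^d\omega_j\|\bx_j\|_1,
\]
where
\begin{equation}\label{eq:alpha}
\alpha(\bx):=\frac1{t_1\cdots t_{d-2}}\max\Big\{\frac1{t_{d-1}},\frac{t_{d-1}-1}{\sqrt n-1}\Big\}
\ \ge\ \frac1{t_1\cdots t_{d-3}\,(\sqrt n+n^{1/4})}.
\end{equation}
In particular, $\hx$ is $\alpha$-approximate with
\[
\alpha=\frac1{\sqrt{n_{(1)}\cdots n_{(d-3)}}\,(\sqrt n+n^{1/4})}.
\]
\end{theorem}
\begin{proof}
Let $p\ne q$ be modes with $\|\bx_p\|_1=t_{d-1}$ and $\|\bx_q\|_1=t_d$.

Apply Lemma~\ref{lem:restrict} to all modes except $q$. It gives a mode-$q$ fiber $\ba$ with $|\ip{\ba}{\bx_q}|\ge|\A\bx|/(t_1\cdots t_{d-1})$. By Lemma~\ref{lem:soft}, $N(\ba,\omega_q)$ is at least as good as $\pm\bx_q$ on this fiber. Hence
\begin{equation}\label{eq:fiber}
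G(\hx)\ge|\ip{\ba}{\bx_q}|-\omega_q(\|\bx_q\|_1-1)\ge\frac{|\A\bx|}{t_1\cdots t_{d-1}}-P(\bx).
\end{equation}

Now apply Lemma~\ref{lem:restrict} to all modes except $p,q$. It gives a slice $M$ in these two modes whose candidate $\by$ satisfies
\[
\A\by=\lambda_{\max}(M)\ge|\A\bx|/(t_1\cdots t_{d-2}).
\]
Put $\theta:=(t_{d-1}-1)/(\sqrt n-1)\in[0,1]$. For $j\ne p,q$, condition \eqref{eq:theta} holds because $\|\by_j\|_1=1$. For $j\in\{p,q\}$, it holds because $\|\by_j\|_1\le\sqrt n$ and $\|\bx_j\|_1\ge t_{d-1}$. Lemma~\ref{lem:scale} yields
\begin{equation}\label{eq:slice}
G(\hx)\ge\frac{t_{d-1}-1}{\sqrt n-1}\cdot\frac{|\A\bx|}{t_1\cdots t_{d-2}}-P(\bx).
\end{equation}
The first assertion follows from \eqref{eq:fiber} and \eqref{eq:slice} on subtracting $\sum_j\omega_j$.

Write $t:=t_{d-1}$. Since $t_{d-2}\le t$,
\[
t_1\cdots t_{d-3}\,\alpha(\bx)\ge\max\Big\{\frac1{t^2},\frac{1-1/t}{\sqrt n-1}\Big\}.
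\]
If $t\le n^{1/4}$, the first term is at least $1/\sqrt n$. Otherwise the second is at least $(1-n^{-1/4})/(\sqrt n-1)=1/(\sqrt n+n^{1/4})$. This proves \eqref{eq:alpha}. Finally, $\|\bx_j\|_1\le\sqrt{n_j}$ for all $j$ implies $t_i\le\sqrt{n_{(i)}}$ for all $i$, which gives the last assertion.
\end{proof}

\begin{remark}
If every $\bx_j$ has at most $r$ nonzero entries, then $t_d\le\sqrt r$, and \eqref{eq:alpha} gives
\begin{equation}\label{eq:sparse}
\alpha(\bx)\ge\frac{r^{-(d-3)/2}}{\min\{r,\,2\sqrt n\}}.
\end{equation}
For the $\ell_0$-constrained model, \cite[Theorems 3.2 and 3.4]{my0} give the same expression with $n/\sqrt r$ in place of $2\sqrt n$. Thus \eqref{eq:sparse} is larger for $\sqrt n\ll r\ll n$, by a factor of order $n^{1/6}$ at $r=n^{2/3}$. This gain is specific to the regularized model, since $\hx$ need not be $r$-sparse.
\end{remark}

The same output also satisfies a bound of the form \eqref{eq:my}.

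\begin{theorem}\label{th:unfold}
Let $\omega_1,\ldots,\omega_d\ge0$ be arbitrary, and let $\hx$ be generated by Algorithm 1. Then
\[
\A\hx\ \ge\ G(\hx)\ \ge\ \frac1{1+(\tau_1+\tau_d)/\|\A\|_\infty}\cdot\frac{\lambda_{\max}(A_1)}{\sqrt{n_2\cdots n_{d-1}}}.
\]
\end{theorem}
\begin{proof}
The first inequality holds because $P\ge0$. Let $\sigma$ be the maximum of $\lambda_{\max}(M)$ over the $(1,d)$-slices $M$. There are $n_2\cdots n_{d-1}$ of them, and $A_1A_1^\top=\sum_MMM^\top$. Hence $\sigma\ge\lambda_{\max}(A_1)/\sqrt{n_2\cdots n_{d-1}}$. The candidate of the best slice shows that $G(\hx)\ge\sigma-\tau_1-\tau_d$. Since also $G(\hx)\ge\|\A\|_\infty$,
\[
\sigma\le G(\hx)+\tau_1+\tau_d\le G(\hx)\big(1+(\tau_1+\tau_d)/\|\A\|_\infty\big).\qedhere
\]
\end{proof}

\begin{remark}
The algorithms of \cite{my1} are invariant under positive scaling of $\A$. To compare with \eqref{eq:my}, normalize $\|\A\|_\infty=1$, as in their experiments. If $\omega_j<1/\sqrt{n_j}$ for all $j$, then $0\le\tau_j<1$, and
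\[
\frac1{1+\tau_1+\tau_d}\ge\frac1{(1+\tau_1)(1+\tau_d)}\ge\prod_{j=1}^d(1-\tau_j),\qquad\frac1{1+\tau_1+\tau_d}>\frac13 .
\]
So Theorem~\ref{th:unfold} is at least as strong as \eqref{eq:my} for all mode sizes and all admissible parameters, even after the penalty $P$ is subtracted. For $n_j=n$ and $\omega_j\uparrow1/\sqrt n$, the ratio improves from $n^{-(d-1)}$ to $\frac13n^{-(d-2)/2}$. Since $\lambda_{\max}(A_1)\ge\|\A\|_F/\sqrt{n_1}$, the Frobenius norm bound of \cite[Theorem 3.2]{my1} improves in the same way.
\end{remark}

\begin{remark}
Exact SVDs are not needed. From a random start, $O(\log(n/\delta))$ power iterations find unit vectors attaining half of $\lambda_{\max}(M)$ with probability at least $1-\delta/d^2$ \cite{kw}. The proofs need this only for the best slice of each pair of modes. Thus Theorems~\ref{th:main} and \ref{th:unfold} hold with halved ratios, with probability at least $1-\delta$, at the nearly linear cost $O(n_1\cdots n_d\log(n/\delta))$.
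\end{remark}

We turn to Algorithm 2.

\begin{theorem}\label{th:log}
For every $d\ge4$ there is $c_d>0$ such that, for all $n\ge8$ and all $\omega_1,\ldots,\omega_d\ge0$, the output of Algorithm 2 is $\alpha$-approximate with $\alpha=c_d(\ln n/n)^{(d-2)/2}$.
\end{theorem}
\begin{proof}
Fix a feasible $\bx$. The output is at least as good as that of Algorithm 1. If $t_1\le\ln n$, then \eqref{eq:alpha} and $d\ge4$ give
\[
\alpha(\bx)\ge\frac1{2n^{(d-3)/2}\ln n}=\frac{\sqrt n}{2(\ln n)^{d/2}}\Big(\frac{\ln n}n\Big)^{(d-2)/2}.
\]
The first factor on the right has a positive lower bound depending only on $d$.

Suppose $t_1>\ln n$. Let $p,q$ be as in the proof of Theorem~\ref{th:main}, and put $t:=t_{d-1}>2$. Apply Lemma~\ref{lem:cover} successively in the $d-2$ modes other than $p,q$. This gives a candidate $\by$ of Step 2 with $\A\by\ge|\A\bx|/h(t)^{d-2}$. For $j\ne p,q$ we have $\|\by_j\|_1\le\sqrt{\ln n}\le\|\bx_j\|_1$. Hence \eqref{eq:theta} holds with
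\[
\theta:=\frac{t-1}{\sqrt n-1}\ge\frac t{2\sqrt n}.
\]
By Lemma~\ref{lem:scale}, $G(\hx)\ge\theta h(t)^{-(d-2)}|\A\bx|-P(\bx)$. With $\kappa:=n/t^2\ge1$,
\[
\frac\theta{h(t)^{d-2}}\ge\frac1{2\cdot3^{d-2}}\cdot\frac{\kappa^{(d-3)/2}}{(\ln(4e\kappa))^{(d-2)/2}}\cdot\Big(\frac{\ln n}n\Big)^{(d-2)/2}.
\]
Because $d\ge4$, the middle factor has a positive infimum over $\kappa\ge1$.
\end{proof}

Taking $\omega=0$ shows that any improvement in the order of this ratio would improve the unregularized bound of \cite{so,hjlz,hhjl}. In the other direction, better exponents for the unregularized problem carry over to \eqref{eq:model}.

\begin{theorem}\label{th:transfer}
Let $d\ge4$, $0<c\le1$, $0<\gamma\le1/2$ and $n^\gamma\ge2$. Suppose that for each $4\le k\le d$, a polynomial-time algorithm finds $cn^{-\gamma(k-2)}$-approximate points for the unregularized problem of order $k$ with mode sizes at most $n$. Then, for all $\omega_j\ge0$, one can find in polynomial time an $\alpha$-approximate point of \eqref{eq:model} with $\alpha=\frac c2\,n^{-1/2-\gamma(d-3)}$.
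\end{theorem}
\begin{proof}
Run the assumed algorithms on $\A$ and on every subtensor obtained by fixing at most $d-4$ indices. Complete each output with the basis vectors that select the subtensor. Add these candidates to the list of Algorithm 1, and return the best.

Fix a feasible $\bx$. If $t_{d-3}\le n^\gamma$, then \eqref{eq:alpha} suffices. Otherwise $J:=\{j:\|\bx_j\|_1\le n^\gamma\}$ has $m\le d-4$ elements. By Lemma~\ref{lem:restrict}, some candidate $\by$ has basis vectors in the modes of $J$ and satisfies
\[
\A\by\ge cn^{-\gamma(d-m-2)}n^{-\gamma m}|\A\bx|=cn^{-\gamma(d-2)}|\A\bx|.
\]
Condition \eqref{eq:theta} holds with $\theta:=(n^\gamma-1)/(\sqrt n-1)\ge\frac12n^{\gamma-1/2}$. Lemma~\ref{lem:scale} finishes the proof.
\end{proof}

\section{Worst-Case Examples and Optimality}\label{sec:ex}

In this section $n_1=\cdots=n_d=n$, and all $\omega_j$ equal a common value $\omega$.

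We first note that Theorem~\ref{th:unfold} cannot be obtained by reanalyzing the algorithms of \cite{my1}. Let $\omega<1/\sqrt n$, $\bu:=(\sqrt{1-(n-1)\omega^2},\omega,\ldots,\omega)^\top$, and let $\A$ be a positive multiple of $\bu\circ\cdots\circ\bu$. In every mode, those algorithms threshold $\pm\bu$ and obtain $\pm\be_1$. Their data term is $\bu(1)^d\lambda_{\max}(A_1)$, and $\bu(1)^d\to n^{-d/2}$ as $\omega\uparrow1/\sqrt n$.

Next, the order $n^{-(d-2)/2}$ is the best possible relative to $\lambda_{\max}(A_1)$. A tensor of independent random signs has $\lambda_{\max}(A_1)\ge n^{(d-1)/2}$, while $\max_\bx\A\bx=O(\sqrt n)$ with high probability \cite{ts}. So for $\|\A\|_\infty=1$, Theorem~\ref{th:unfold} is sharp up to a constant on the whole parameter range of \cite{my1}.

Finally, we consider arbitrary polynomial-time algorithms. We use the \emph{planted clique conjecture}; see \cite{aks,br}. It states that, for each fixed $0<\beta<1/2$, no randomized polynomial-time test distinguishes the following two distributions with both error probabilities tending to zero. The first is the uniformly random graph on $\nu$ vertices. The second is such a graph with a clique added on $\lfloor\nu^\beta\rfloor$ random vertices.

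Given a graph, put $E(i,l)=1$ if $i,l$ are adjacent and $E(i,l)=-1$ otherwise. Fix disjoint vertex sets $V_1,\ldots,V_d$ of size $n$. The \emph{parity tensor} of Frieze and Kannan \cite{fk} is
\[
\A_{i_1\cdots i_d}:=\prod\nolimits_{1\le a<b\le d}E(i_a,i_b),\qquad i_a\in V_a .
\]
Brubaker and Vempala \cite{bv} bounded its spectral norm on a random graph by $\sqrt n$ times a power of $\ln n$. We need a bound in terms of the $\ell_1$ norms of the factors. The proof adapts their induction over the modes and keeps track of the support sizes.

\begin{lemma}\label{lem:null}
Let $\A$ be the parity tensor of a uniformly random graph, and put $L:=4(d+1)\ln(3n)$. With probability at least $1-d\cdot d!/n$,
\[
\A\bx\le L^{d-1}\sum\nolimits_{j=1}^d\|\bx_j\|_1\quad\text{for all feasible }\bx.
\]
\end{lemma}
\begin{proof}
Let $\A^{(m)}$ be the parity tensor on $V_1,\ldots,V_m$, with $\A^{(1)}$ the all-one vector. Let $\mathcal E_m$ be the event that
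\begin{equation}\label{eq:event}
\sum\nolimits_{i\in S}\big(\A^{(m)}\bu_1\cdots\bu_{m-1}\be_i\big)^2\le L^{m-1}s_m
\end{equation}
for all $1\le s_1\le\cdots\le s_m\le n$, all $s_a$-flat vectors $\bu_a$, $a<m$, and all $S\subseteq V_m$ of size $s_m$. The event $\mathcal E_1$ always holds.

Let $m\ge2$. Condition on all signs except those between $V_{m-1}$ and $V_m$. This determines $\mathcal E_{m-1}$; suppose that it holds. Fix $\bu_1,\ldots,\bu_{m-1}$ and $S$. For $i\in V_m$, put $\bu_a^i(l):=E(l,i)\bu_a(l)$, which defines another $s_a$-flat vector. Then
\begin{align*}
Z_i&:=\A^{(m)}\bu_1\cdots\bu_{m-1}\be_i=\sum\nolimits_{l\in V_{m-1}}E(l,i)\,\bu_{m-1}(l)\,c_{il},\\
c_{il}&:=\A^{(m-1)}\bu_1^i\cdots\bu_{m-2}^i\be_l .
\end{align*}
The $c_{il}$ are fixed by the conditioning, so the $Z_i$ are independent weighted sums of random signs. Applying $\mathcal E_{m-1}$ to the support of $\bu_{m-1}$ gives
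\[
\sum\nolimits_l\bu_{m-1}(l)^2c_{il}^2\le w:=L^{m-2}.
\]
Hence $\mathbb Ee^{\xi Z_i}\le e^{\xi^2w/2}$ for all real $\xi$. With an independent standard Gaussian $g$,
\[
\mathbb Ee^{Z_i^2/(4w)}=\mathbb Ee^{gZ_i/\sqrt{2w}}\le\mathbb Ee^{g^2/4}=\sqrt2 .
\]
By Markov's inequality, \eqref{eq:event} fails with probability at most $(\sqrt2e^{-L/4})^{s_m}$. There are at most $(2n+1)^s$ flat vectors with at most $s$ nonzero entries. Thus for $s_m=s$ there are at most $(3n)^{ds}$ choices of $\bu_1,\ldots,\bu_{m-1},S$, and
\[
\mathbb P(\mathcal E_{m-1}\setminus\mathcal E_m)\le\sum_{s\ge1}\big(\sqrt2e^{-L/4}(3n)^d\big)^s=\sum_{s\ge1}\Big(\frac{\sqrt2}{3n}\Big)^s\le\frac1n .
\]
Take a union bound over $m$ and over the $d!$ orderings of the modes. With the stated probability, $\mathcal E_d$ holds for every ordering. By the Cauchy--Schwarz inequality, all $s_j$-flat vectors $\bu_j$ then satisfy
\begin{equation}\label{eq:flat}
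|\A\bu_1\cdots\bu_d|\le L^{(d-1)/2}\max_j\sqrt{s_j}\le L^{(d-1)/2}\sum\nolimits_j\sqrt{s_j}.
\end{equation}

It remains to pass to general unit vectors $\bz\in\R^n$. Let $\bu^{(s)}$ be the $s$-flat vector on the $s$ largest entries of $\bz$ in magnitude, with the same signs. Put $\rho_s:=\sqrt s(z_s^*-z_{s+1}^*)\ge0$, where $z^*_{n+1}:=0$. Then $\bz=\sum_s\rho_s\bu^{(s)}$, and
\[
\sum_s\rho_s\sqrt s=\|\bz\|_1,\qquad\sum_s\rho_s=\sum_sz_s^*(\sqrt s-\sqrt{s-1})\le\sqrt{1+\ln n}\le\sqrt L .
\]
Expand every $\bx_j$ in this way and apply \eqref{eq:flat}. The term $\sqrt{s_j}$ contributes at most $L^{(d-1)/2}\cdot\|\bx_j\|_1\cdot(\sqrt L)^{d-1}$. Summing over $j$ proves the lemma.
\end{proof}

\begin{theorem}\label{th:hard}
Assume the planted clique conjecture. Fix $d\ge3$, $0<\beta\le1/2$ and $\varepsilon>0$. No randomized polynomial-time algorithm finds on every input, with probability at least $2/3$, a feasible $\hx$ that satisfies \eqref{eq:goal} with $\alpha=n^{-\beta(d-1)/2+\varepsilon}$ for all feasible $\bx$ whose factors have at most $n^\beta$ nonzero entries. In particular, no such algorithm finds $n^{-(d-1)/4+\varepsilon}$-approximate points of \eqref{eq:model}.
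\end{theorem}
\begin{proof}
Suppose such an algorithm exists. By running it $n$ times and keeping the output with the largest $F$, we may assume that it succeeds with probability $1-o(1)$. Choose $0<\beta'<\beta$ with $(\beta-\beta')(d-1)\le\varepsilon$.

Given a graph on $\nu$ vertices, set $n:=\lfloor\nu/d\rfloor$. Run the algorithm on its parity tensor with $\omega:=\lceil L^{d-1}\rceil$. If the graph is uniformly random, Lemma~\ref{lem:null} shows that $F(\hx)\le v(\omega)\le0$ with probability $1-o(1)$.

Suppose instead that a clique of size $K:=\lfloor\nu^{\beta'}\rfloor$ was planted. The number of its vertices in $V_j$ is hypergeometric, with mean $(1+o(1))K/d$ and variance at most $K$. By Chebyshev's inequality, with probability $1-o(1)$ every $V_j$ contains at least $k:=\lfloor K/(2d)\rfloor$ of them. Let $\bx_j$ be the normalized indicator vector of $k$ such vertices. Then $\A\bx=k^{d/2}$, $\|\bx_j\|_1=\sqrt k$, and $k\le n^\beta$ for large $n$. Since $k=\Theta(n^{\beta'})$, we have $\alpha k^{(d-1)/2}=\Omega(n^{\varepsilon/2})$, whereas $\omega=O((\ln n)^{d-1})$. For large $n$, \eqref{eq:goal} therefore gives
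\[
F(\hx)\ge\sqrt k\,\big(\alpha k^{(d-1)/2}-d\omega\big)\ge1 .
\]
Comparing $F(\hx)$ with $1/2$ distinguishes the two distributions. As $\beta'<1/2$, this contradicts the conjecture.
\end{proof}

\begin{remark}
Under the conjecture, Theorems~\ref{th:main} and \ref{th:hard} have three consequences.

(i) For $d=3$, the optimal exponent of the ratio is $1/2$. More precisely, against factors with $r=n^\beta$ nonzero entries, the bound $1/\min\{r,2\sqrt n\}$ in \eqref{eq:sparse} has the optimal exponent for every $0<\beta\le1$.

(ii) For every $d\ge3$, the bound \eqref{eq:sparse} has the optimal exponent when $r=n^\beta\le\sqrt n$.

(iii) Without regularization, the planted clique barrier of \cite[Corollary 3]{bv} is $n^{-(d-2)/4}$, which corresponds to $\gamma=1/4$ in Theorem~\ref{th:transfer}. That value gives the exponent $\frac12+\frac{d-3}4=\frac{d-1}4$, exactly the one in Theorem~\ref{th:hard}.
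\end{remark}

\section{Conclusions}\label{sec:conc}

We proved approximation bounds on the $\ell_1$-regularized objective that hold for arbitrary regularization parameters. The first algorithm also removes, up to a constant, the sparsification loss in the bound of \cite{my1}. For third-order tensors its ratio is $(1-o(1))n^{-1/2}$, and this exponent is optimal under the planted clique conjecture. For $d\ge4$, the second algorithm has ratio $\Omega((\ln n/n)^{(d-2)/2})$. We have not determined the optimal exponent in that case. Under the conjecture it lies between $(d-1)/4$ and $(d-2)/2$, and Theorem~\ref{th:transfer} reduces the task of reaching the lower value to the unregularized problem.

\end{document}
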